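# Achieving Dimension-Free Global Convergence for Structurally Robust Gromov-Wasserstein via Random Anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Structurally Robust Gromov-Wasserstein (SRGW) problem of Cheng et al. (2026) aligns two spaces while two masks suppress corrupted interactions. Its convergence theorem is local: it does not bound the quality of the limit, and its rate depends on an unknown exponent. We give a variant of their algorithm that always converges linearly to a critical point. Suppose the source is of negative type, for example a Euclidean point cloud of any dimension. Then $2^{O(1/\delta^4)}$ random initializations bring the limit within $\delta$ of the global minimum value. This number depends on neither the size nor the dimension of the data. The guarantee holds for every Lipschitz loss, all mask budgets and an arbitrarily corrupted target. Under the Gap Exponential Time Hypothesis, the exponent 4 is optimal, already for the absolute loss between two Euclidean point clouds. With zero budgets, both results apply to the ordinary Gromov-Wasserstein problem.

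## 1. Introduction

Shapes, molecules and networks are often described only by pairwise dissimilarities. The Gromov-Wasserstein (GW) distance (Mémoli, 2011) compares such objects by finding a coupling that distorts these dissimilarities as little as possible. Corrupted edges can mislead this comparison. Cheng et al. (2026) therefore introduced SRGW, which subtracts a budgeted mask from each copy of the coupling in the GW objective.

Their main theorem concerns an alternating solver, Mask-Guided GW. It assumes an inner transport oracle and a uniform positive lower bound on all transport entries. It asserts finite length, convergence to a critical point, and a rate that is linear or sublinear according to an undetermined Kurdyka–Łojasiewicz exponent. Recent analyses of GW descent methods also stop at stationarity (Liang & Yang, 2026; Houry et al., 2026).

Global guarantees have been more expensive. The general sampling scheme for quadratic assignment takes time $n^{O(\log n/\delta^2)}$ (Arora et al., 2002). Dahan et al. (2026) obtain $n^{O((d+\log(1/\delta))/\delta^2)}$ when both inputs have VC dimension at most $d$. Global solvers for point clouds need both clouds to be low-dimensional (Ryner et al., 2023; Soubrier et al., 2026). None of these gives polynomial time in the setting that motivates SRGW, where the source has high-dimensional attributes and the target has corrupted edges.

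### Our Contributions

We prove convergence to a $\delta$-globally optimal critical point in this setting, after an initialization costing $2^{O(1/\delta^4)}\mathrm{poly}(n,m)$. We also prove a matching conditional lower bound. There are two obstacles.

- ***Challenge I: Size-Free Initialization.*** Guessing the partner of even one point succeeds with probability about $1/n$. A net of the source is exponentially large in the dimension.
- ***Challenge II: Optimality.*** A lower bound must encode $\delta^{-4}$ Boolean variables in Euclidean clouds of unit diameter, with an objective gap of order $\delta$.

For Challenge I, we guess only the approximate distance profile of a partner. In a space of negative type this takes $O(\delta^{-2})$ bits, and $O(\delta^{-2})$ such guesses suffice. For Challenge II, we use a Gram matrix of amplitude $M^{-1/2}$ that the absolute loss turns into order $M^2$ Boolean constraints.

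Linear convergence follows from the classical error bound of Luo & Tseng (1992), once the transport step is modified. A modification is necessary: Appendix B gives a run of the original iteration that satisfies its stated assumptions and stops at a noncritical point.

## 2. Formulation: SRGW with One Structured Space

Let $C\in[0,1]^{n\times n}$ and $D\in[0,1]^{m\times m}$ be symmetric. Let $\mu,\nu$ be positive probability vectors, and let $\Pi(\mu,\nu)$ be their set of couplings.

**Loss.** The loss $L:[0,1]^2\to[0,1]$ is 1-Lipschitz in its first argument. After rescaling, this covers every Lipschitz loss, including the squared loss. Write

$$(AQ)_{ik}=\sum_{j,l}L(C_{ij},D_{kl})Q_{jl}.$$

**Objective.** For $x=(T,\alpha,\beta)$, put $P=T-\alpha$ and $Q=T-\beta$. The SRGW problem is

$$\mathrm{OPT}=\min_{x\in\mathcal D}\mathcal L(x),\qquad \mathcal L(x)=\langle P,AQ\rangle,$$

$$\mathcal D=\{x: T\in\Pi(\mu,\nu),\ 0\le\alpha,\beta\le T,\ \|\alpha\|_1\le\epsilon_1,\ \|\beta\|_1\le\epsilon_2\}.$$

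A point $x\in\mathcal D$ is *critical* if $\langle\nabla\mathcal L(x),y-x\rangle\ge0$ for all $y\in\mathcal D$. This is the notion used by Cheng et al. Unmarked norms are Euclidean or Frobenius norms.

**Source geometry.** A matrix $C^0$ is of *negative type* if $C^0_{ij}=\|\phi_i-\phi_j\|^2$ for some vectors $\phi_i$. Examples include Euclidean distances and their squares in any dimension, $\ell_1$ distances and tree metrics (see Schoenberg, 1938; Houry et al., 2026). The *source defect* is

$$\eta=\min_{C^0}\sum_{i,j}\mu_i\mu_j|C_{ij}-C^0_{ij}|,$$

where $C^0$ ranges over negative-type matrices with entries in $[0,1]$. Thus $\eta=0$ for a clean source, and otherwise $\eta$ is at most the mass of the corrupted source pairs. The algorithm needs neither $\eta$ nor $C^0$. No structure is assumed for $D$.

## 3. The Algorithm: Anchored Mask-Guided GW

**Algorithm 1** Anchored Mask-Guided GW

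1. **Input:** an instance, the number of anchors $s$, and the number of trials $R$.
2. Run the anchor step $R$ times independently. Let $x^{(0)}$ be an output of least objective value.
3. For $t=0,1,\dots$, obtain $x^{(t+1)}$ from $x^{(t)}$ by a T-step, an $\alpha$-step and a $\beta$-step.

### 3.1. Anchor Step: A Linear Program

Draw $s$ independent triples $(\tilde j_a,l_a,b_a)$ from $\mu\otimes\nu\otimes\mathrm{Bernoulli}(1/2)$. Each proposes a matched pair, and $b_a=0$ declares that pair masked. Set

$$\widehat G_{ik}=\frac1s\sum_{a=1}^s b_aL(C_{i\tilde j_a},D_{kl_a}),\qquad \Omega(Z)=\max_{S\in\Pi(\mu,\nu)}\langle S,Z_+\rangle .$$

Return a minimizer over $\mathcal D$ of

$$U(x)=\langle P,\widehat G\rangle+\Omega(AQ-\widehat G).$$

By transport duality, $\Omega(Z)$ is the minimum of $\langle\mu,u\rangle+\langle\nu,v\rangle$ subject to $u_i+v_k\ge\max(Z_{ik},0)$. The step is therefore a linear program with $O(nm)$ variables and constraints. Since $0\le P\le T$,

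$$\mathcal L(x)\le U(x)\qquad(x\in\mathcal D).\tag{1}$$

### 3.2. T-step: Moving the Plan with Its Masks

Fix $K>0$ with $K\ge2\|A\|_{\rm op}$, for example $K=2nm$. Expanding the quadratic gives

$$|\mathcal L(y)-\mathcal L(x)-\langle\nabla\mathcal L(x),y-x\rangle|\le K\|y-x\|^2.\tag{2}$$

Define

$$q_x(y)=\langle\nabla\mathcal L(x),y-x\rangle+2K\|y-x\|^2,\qquad \Delta(x)=-\min_{y\in\mathcal D}q_x(y)\ge0 .$$

The step replaces $x$ by any $y\in\mathcal D$ with $q_x(y)\le-\Delta(x)/2$. This is a convex quadratic program, solved to a fixed relative accuracy.

### 3.3. $\alpha$-step and $\beta$-step: Damped Greedy Solutions

Fix $\gamma>0$. The sorting routine of Cheng et al. finds a feasible mask $\bar\alpha$ maximizing $\langle AQ,\bar\alpha\rangle$ for the current $T,\beta$. If $\bar\alpha\ne\alpha$, update

$$\alpha\leftarrow\alpha+\theta(\bar\alpha-\alpha),\qquad\theta=\min\Big\{1,\frac{\langle AQ,\bar\alpha-\alpha\rangle}{\gamma\|\bar\alpha-\alpha\|^2}\Big\}.$$

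Then update $\beta$ in the same way, with gain $AP$. Each update lowers $\mathcal L$ by at least $\gamma$ times its squared length.

## 4. Theoretical Analysis

Section 4.1 introduces two measures of source complexity. Section 4.2 states the results, and Section 4.3 derives the convergence theorem from four lemmas.

### 4.1. Setup: Width and Profile Information

Let $C^0\in[0,1]^{n\times n}$ be symmetric, and let $\sigma_a$ be independent uniform signs. The Rademacher width

$$\mathfrak R_s=\max_{j_1,\dots,j_s}\mathbb E\max_i\frac1s\sum_{a=1}^s\sigma_aC^0_{ij_a}$$

controls how many anchors are needed.

The cost of guessing one anchor is controlled by $I(\rho)$. This is the least mutual information $I(j;\tilde j)$, in nats, over random pairs with both marginals $\mu$ and

$$\mathbb E\sum_i\mu_i|C^0_{ij}-C^0_{i\tilde j}|\le\rho .$$

### 4.2. Main Convergence Theorem

**Theorem 4.1** (Global convergence and rate). *Let $\delta,p\in(0,1)$. Run Algorithm 1 on any instance with*

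$$s=\lceil441/\delta^2\rceil,\qquad R=\lceil4e^{c_0/\delta^4}\ln(1/p)\rceil,\qquad c_0=5\cdot10^5 .$$

1. ***Finite length and convergence.*** *We have $\sum_t\|x^{(t+1)}-x^{(t)}\|<\infty$, and $x^{(t)}$ converges to a critical point $x^\infty$.*
2. ***Linear rate.*** *There are $B>0$ and $\varrho\in(0,1)$, depending on the instance and the run, such that $\|x^{(t)}-x^\infty\|\le B\varrho^t$.*
3. ***Global optimality.*** *With probability at least $1-p$, for every $t\ge0$,*

$$\mathcal L(x^\infty)\le\mathcal L(x^{(t)})\le\mathrm{OPT}+\delta+8\eta .$$

*In particular, for a source of negative type, a $\delta$-optimal feasible point is found with probability at least $2/3$ in time $2^{O(1/\delta^4)}\mathrm{poly}(n,m)$.*

**Theorem 4.2** (Optimality of the exponent). *Assume randomized Gap-ETH, and fix rational budgets $\epsilon_1,\epsilon_2\in[0,1)$. There is $c>0$ such that no algorithm, given an instance and $\delta$, estimates $\mathrm{OPT}$ within $\delta$ with probability $2/3$ in time $2^{c/\delta^4}\mathrm{poly}(n,m)$. This holds even when $L(u,v)=|u-v|$ and both $C$ and $D$ are Euclidean distance matrices.*

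For the squared loss, structure on both sides permits a smaller exponent.

**Proposition 4.3** (Squared loss). *Let $L(u,v)=(u-v)^2$, and let both $C$ and $D$ be of negative type. The anchor steps can be replaced by a deterministic list of $2^{O(1/\delta^2)}$ convex quadratic programs. Parts 1 and 2 still hold, and $\mathcal L(x^\infty)\le\mathrm{OPT}+\delta$.*

### 4.3. Proof of Theorem 4.1

The following lemmas and Proposition 4.3 are proved in Appendix C.

**Lemma 4.4** (Sufficient decrease). *For every $t$,*

$$\mathcal L(x^{(t)})-\mathcal L(x^{(t+1)})\ge\tfrac12\Delta(x^{(t)})+\tfrac12\min(K,\gamma)\|x^{(t+1)}-x^{(t)}\|^2 .$$

**Lemma 4.5** (Error bound). *The objective takes finitely many values on the critical set. There is $c\ge1$ such that every $x\in\mathcal D$ and every nearest critical point $\bar x$ satisfy*

$$\|x-\bar x\|^2\le c\Delta(x),\qquad\mathcal L(x)-\mathcal L(\bar x)\le c\Delta(x).$$

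**Lemma 4.6** (One anchor step). *Suppose $\sum_{i,j}\mu_i\mu_j|C_{ij}-C^0_{ij}|\le\eta$, and let $\rho>0$. With probability at least $\frac14\exp(-2s(I(\rho)+\ln2))$, the anchor step returns $x$ with*

$$\mathcal L(x)\le\mathrm{OPT}+4\mathfrak R_s+\frac1{2\sqrt s}+4\rho+8\eta .$$

**Lemma 4.7** (Negative type). *If $C^0$ is of negative type, then $\mathfrak R_s\le5/(2\sqrt s)$ and $I(\rho)\le8/\rho^2$.*

**(1). Convergence of objective values.** By Lemma 4.4, the values decrease to a limit $\mathcal L_\infty$, and $\Delta(x^{(t)})\to0$. Let $\bar x^{(t)}$ be a nearest critical point. Lemma 4.5 gives $\|x^{(t)}-\bar x^{(t)}\|\to0$, so $\mathcal L(\bar x^{(t)})\to\mathcal L_\infty$. There are finitely many critical values, so $\mathcal L(\bar x^{(t)})=\mathcal L_\infty$ for large $t$.

**(2). Linear rate and finite length.** Put $e_t=\mathcal L(x^{(t)})-\mathcal L_\infty\ge0$. For large $t$,

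$$e_t\le c\Delta(x^{(t)})\le2c(e_t-e_{t+1}).$$

Hence $e_t$ decays geometrically. By Lemma 4.4, so do the step lengths. Summing them gives finite length and the linear rate. The limit is critical because the critical set is closed.

**(3). Global optimality.** Choose $C^0$ attaining the source defect, and set $\rho=\delta/8$. By Lemma 4.7, the error in Lemma 4.6 is at most

$$\frac{21}{2\sqrt s}+\frac\delta2+8\eta\le\delta+8\eta .$$

Also $2s(I(\rho)+\ln2)\le2\cdot442\cdot513/\delta^4\le c_0/\delta^4$. All $R$ trials therefore fail with probability at most $p$. Monotonicity extends the bound from $x^{(0)}$ to every iterate and to the limit. ∎

## 5. Optimality: Proof of Theorem 4.2

Randomized Gap-ETH (Dinur, 2016; Manurangsi & Raghavendra, 2017) concerns 3-CNF formulas with $N$ clauses. It states that randomized algorithms need time $2^{\Omega(N)}$ to distinguish satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses.

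The linear-size gap reductions of Papadimitriou & Yannakakis (1991) give the following consequence. There are constants $d,\gamma_0,c_1>0$ such that no randomized algorithm running in time $2^{c_1N}$ estimates the maximum cut within $\gamma_0N$ on all graphs with $N$ edges and degree at most $d$. Take such a graph, with no isolated vertices and with $N$ large.

### 5.1. Constraints and Labels

Introduce a *left* sign variable $x_u$ for each vertex and two *right* sign variables $y_e^+,y_e^-$ for each edge $e=uv$. For each edge and each $\sigma=\pm1$, impose the constraints

$$(x_u=\sigma)\wedge(y_e^\sigma=1),\qquad(x_v=\sigma)\wedge(y_e^\sigma=-1).$$

The best right variables satisfy two of these four constraints if $e$ is cut, and one otherwise. The least number of violated constraints is thus $V=3N-\mathrm{maxcut}$.

Let $k_0=\lceil\sqrt N\rceil$ and $M=4dk_0$. We divide each side into $M$ groups, called *labels*.

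- Color the graph properly and greedily, with classes of size at most $k_0$. At each step at most $d+2k_0<M$ colors are unavailable.
- Say that two right variables conflict if they have constraints with a common left group. Each has fewer than $4dk_0=M$ conflicts, so $M$ colors suffice.

Each left-right pair of labels now carries at most one constraint. Each label has at most $M$ variables, since the members of a right label meet disjoint sets of left labels. Pad every label to exactly $M$ variables.

Give each left-right pair $(g,h)$ an independent uniform tag $\tau_{gh}\in\{0,400\}$. An unordered pair of labels has *type* 0 if its labels are on the same side, including when they are equal. Otherwise it has type 1 for tag 0 and type 2 for tag 400.

**Lemma 5.1** (Rigidity). *With probability $1-o(1)$, every map $\varphi$ from labels to labels has the following property. Among the left-right pairs containing a label moved by $\varphi$, at least a $1/32$ fraction change type under $\varphi$.*

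Fix tags with this property.

### 5.2. The Point Clouds

Each cloud has $n_0=2M2^M$ equally weighted points $(g,a)$, where $g$ is a label and $a$ assigns signs to its variables.

Let $(g,a)$ be a left point and $(h,b)$ a right point. If $(g,h)$ carries the constraint $(x=\sigma)\wedge(y=\sigma')$, define

$$\begin{aligned}\text{source:}&\quad p_{g,a}(h)=\tau_{gh}+a_x,&q_{h,b}(g)&=b_y,\\ \text{target:}&\quad p_{g,a}(h)=\tau_{gh}+\sigma a_x,&q_{h,b}(g)&=\sigma'b_y.\end{aligned}$$

If it carries no constraint, set $p_{g,a}(h)=\tau_{gh}$ and $q_{h,b}(g)=0$ in both clouds. The *score* of the two points is $p_{g,a}(h)+q_{h,b}(g)$. We write $S$ for source scores and $S'$ for target scores.

Put $\kappa=1/(401\lceil\sqrt M\rceil)$. In $\mathbb R^M\oplus\mathbb R^M$, let

$$w_{g,a}=(\kappa p_{g,a},e_g),\qquad w_{h,b}=-(e_h,\kappa q_{h,b}).$$

These vectors have squared norm at most 2. A left-right inner product equals $-\kappa$ times the score. Place point $i$ at $\zeta z_i$, where $\zeta=1/48$ and

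$$z_i=w_i\oplus\sqrt\vartheta\,e_{\mathrm{side}(i)}\oplus\sqrt{12-\vartheta-\|w_i\|^2}\,e_i .$$

Here $\vartheta=9$ in the source and $\vartheta=5$ in the target. Both clouds lie on a sphere of radius $r=\zeta\sqrt{12}<1/12$. Distances between distinct points are as follows.

| Pair | Source | Target |
|---|---|---|
| Same side | at most $\zeta\sqrt{10}$ | in $[\zeta\sqrt{10},\zeta\sqrt{18}]$ |
| Opposite sides | $\zeta\sqrt{24+2\kappa S}\ge\zeta\sqrt{20}$ | $\zeta\sqrt{24+2\kappa S'}$ |

Let $\mathrm{GW}$ be the unmasked optimum for these clouds under the absolute loss. Let $\bar C,\bar D$ be their mean distances, and put $\kappa'=\zeta\kappa/\sqrt{24}=\Theta(M^{-1/2})$.

**Lemma 5.2** (Value). $\mathrm{GW}=\bar D-\bar C+\kappa'V/M^2+O(1/M)$.

### 5.3. Absorbing the Masks

Put $\lambda=1-\max(\epsilon_1,\epsilon_2)>0$. Give each cloud, now called a *core*, total mass $\lambda$. If $\lambda<1$, add to each cloud $n_0$ outliers sharing the remaining mass equally. Place them in new orthogonal directions at

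$$\frac{\ell}{\sqrt2}\,e'_i+\sqrt{\ell^2/2-r^2}\,e'_0\qquad(1\le i\le n_0),$$

with $\ell=1$ in the source and $\ell=1/3$ in the target. Each outlier is at distance exactly $\ell$ from every other point of its space.

**Lemma 5.3** (Masks). *The resulting instance satisfies*

$$\mathrm{OPT}=\tfrac23\big((1-\epsilon_1)(1-\epsilon_2)-\lambda^2\big)+\lambda^2\mathrm{GW}+O(1/n_0).$$

The input can be made rational. Every point has a private coordinate of size at least $\zeta$. Hence $\sum_{i,j}v_iv_jC_{ij}^2\le-2\zeta^2\|v\|^2$ whenever $\sum_iv_i=0$, and likewise for $D$. Rounding distances down symmetrically by at most $\zeta^2/n$ keeps these forms nonpositive. By Schoenberg's criterion the matrices remain Euclidean, and $\mathrm{OPT}$ changes by $O(1/n)$.

By Lemmas 5.2 and 5.3, $\mathrm{OPT}$ is an efficiently computable offset plus $\lambda^2\kappa'V/M^2+O(1/M)$. Since $M=\Theta(\sqrt N)$, there is $c_2>0$ such that an estimate within $\delta=c_2N^{-1/4}$ determines $V$ within $\gamma_0N$. The instance has size $2^{O(\sqrt N)}$.

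An algorithm as in Theorem 4.2 would therefore estimate the maximum cut in time $2^{cN/c_2^4+O(\sqrt N)}$. A constant number of repetitions absorbs the failure probability in Lemma 5.1. For $c<c_1c_2^4$, this contradicts Gap-ETH. ∎

## 6. Conclusion

One space of negative type makes the number of initializations for global SRGW optimization independent of size and dimension. Over Lipschitz losses, the optimal dependence on accuracy is $2^{\Theta(1/\delta^4)}$ under Gap-ETH. We have not determined the optimal exponent for the squared loss, where our upper bounds are 4 with one structured space and 2 with two. The constant in our trial count is far too large for direct use, and we report no experiments.

## A. Related Work

**Local convergence.** The SRGW model and its greedy mask solver are due to Cheng et al. (2026). Liang & Yang (2026) prove sequential convergence of inexact projected gradient for GW. Houry et al. (2026) exploit negative type to analyze entropic GW and obtain critical limit points. Parts 1 and 2 of Theorem 4.1 follow the method of Luo & Tseng (1992), and we claim no new technique for them.

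**Global approximation.** Guessing sampled matches and then solving a linear program is the method of Arora et al. (2002), refined by Dahan et al. (2026). Those algorithms return permutations and enumerate exact matches, which puts $n$ in the base of the running time. Lemmas 4.6 and 4.7 replace that enumeration with a bound on the information in one space's profiles. Dependence on only the simpler space has a statistical counterpart (Groppe & Hundrieser, 2024). Proposition 4.3 combines a feature lift, as in Houry et al., with gridding of the nonconvex directions, as in Vavasis (1992).

**Hardness.** Soh (2026) and Breitung et al. (2026) prove NP-hardness of GW. Grouping variables into blocks of size $\sqrt N$ comes from birthday repetition (Aaronson et al., 2014; Babichenko et al., 2016). Golowich (2026) studies the dependence on accuracy for free games. Encoding assignments by sign flips goes back to Cai et al. (1992), and O'Donnell et al. (2014) combine it with the robust asymmetry of random graphs. Our addition is the Euclidean realization at amplitude $M^{-1/2}$, which yields the exponent 4.

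## B. Why the T-step Must Move the Masks

The original T-step seeks stationarity over $\Pi(\mu,\nu)$ with the masks fixed. This omits the multipliers of the constraints $\alpha,\beta\le T$.

Take the squared loss and two-point spaces with $C_{12}=1$, $D_{12}=1/2$ and zero diagonals. Let $\mu=(9,14)/23$, $\nu=(15,8)/23$, $\epsilon_1=8/23$ and $\epsilon_2=0$. Set

$$\bar T=\frac1{23}\begin{pmatrix}7&2\\8&6\end{pmatrix},\qquad\bar\alpha=\frac1{23}\begin{pmatrix}7&1\\0&0\end{pmatrix},\qquad E=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$

Direct calculation gives

$$A\bar T=\frac1{92}\begin{pmatrix}40&39\\36&23\end{pmatrix},\qquad AE=-E .$$

Thus $\bar\alpha$ is the unique greedy mask. It is fixed by the original proximal mask step. That step also reaches it from zero when the proximal parameter is at most $1/24$.

The tangent space of $\Pi(\mu,\nu)$ is spanned by $E$, and $\langle E,A(2\bar T-\bar\alpha)\rangle=0$. Hence $\bar T$ is exactly stationary for the original T-subproblem.

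Consider the run that starts at $(\mu\nu^\top,0,0)$ and equals $(\bar T,\bar\alpha,0)$ from then on. It satisfies Assumptions C.1–C.3 of Cheng et al., with a sufficiently large first tolerance and any summable positive tolerances afterwards. However, $(E,e_{11}-e_{12},0)$ is a feasible direction with derivative $-1/92$. The limit is not critical.

## C. Missing Proofs

*Proof of Lemma 4.4.* Let $y$ be the output of the T-step from $x$, and let $x^+$ be the next iterate. By (2),

$$\mathcal L(y)\le\mathcal L(x)-\Delta(x)/2-K\|y-x\|^2 .$$

The mask steps change disjoint coordinates, so $\mathcal L(x^+)\le\mathcal L(y)-\gamma\|x^+-y\|^2$. Add these inequalities and use $\|x^+-x\|^2\le2\|x^+-y\|^2+2\|y-x\|^2$. ∎

*Proof of Lemma 4.5.* If critical points $x,y$ lie in the relative interior of the same face, then

$$\mathcal L(y)-\mathcal L(x)=\tfrac12\langle\nabla\mathcal L(x)+\nabla\mathcal L(y),y-x\rangle=0 .$$

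There are finitely many faces, which proves the first claim.

The Luo–Tseng theorem applies to a quadratic $f$ on a polyhedron with a nonempty critical set. It bounds the distance from a feasible $x$ to that set by a constant times $\|x-\mathrm{Proj}(x-\nabla f(x))\|$, whenever this residual is below a fixed threshold. On a polytope, enlarging the constant removes the threshold.

Apply it to $f=\mathcal L/(4K)$. The projected point is the minimizer $\hat y$ of $q_x$, and strong convexity gives $\Delta(x)\ge2K\|x-\hat y\|^2$. This proves the distance bound. Finally, (2) gives

$$\mathcal L(x)-\mathcal L(\bar x)\le-q_x(\bar x)+3K\|x-\bar x\|^2\le\Delta(x)+3K\|x-\bar x\|^2 .\qquad∎$$

*Proof of Lemma 4.6.* Fix a global minimizer $x^*$, with matrices $T^*,P^*,Q^*$. We first analyze anchors drawn from a law that depends on $x^*$, and then change measure.

**Planted anchors.** Independently for each $a$, draw $(j_a,l_a)\sim T^*$. Set $b_a=1$ with probability $Q^*_{j_al_a}/T^*_{j_al_a}$, and $b_a=0$ otherwise. Draw $\tilde j_a$ from $j_a$ alone, using a joint law that attains $I(\rho)$. Define

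$$G^0_{ik}=\sum_{j,l}L(C^0_{ij},D_{kl})Q^*_{jl},\qquad\bar G_{ik}=\frac1s\sum_ab_aL(C^0_{ij_a},D_{kl_a}).$$

Then $\mathbb E\bar G=G^0$. The Lipschitz property gives

$$|AQ^*-G^0|_{ik}\le f_i:=\sum_j\mu_j|C_{ij}-C^0_{ij}|,\qquad|\widehat G-\bar G|_{ik}\le h_i:=\frac1s\sum_a|C_{i\tilde j_a}-C^0_{ij_a}|.$$

Here $\langle\mu,f\rangle\le\eta$ and $\mathbb E\langle\mu,h\rangle\le\rho+\eta$. The row sums of $P^*$ and of every coupling are at most $\mu$. Therefore

$$U(x^*)\le\langle P^*,\bar G\rangle+\Omega(G^0-\bar G)+\langle\mu,f\rangle+2\langle\mu,h\rangle .$$

Since $\langle P^*,G^0\rangle\le\mathrm{OPT}+\eta$,

$$\mathbb EU(x^*)\le\mathrm{OPT}+\mathbb E\,\Omega(G^0-\bar G)+2\rho+4\eta .\tag{3}$$

**Sampling error.** Put $Z=G^0-\bar G$. The column constraints give $\Omega(Z)\le\sum_k\nu_k(\max_iZ_{ik})_+$. We thus average over target points, which is why $D$ needs no structure.

We use the contraction inequality (Ledoux & Talagrand, 1991). For 1-Lipschitz functions $\psi_a$ and any finite set of vectors $v$,

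$$\mathbb E\max_v\sum_a\sigma_a\psi_a(v_a)\le\mathbb E\max_v\sum_a\sigma_av_a .$$

Fix $k$. Symmetrization, followed by contraction with $\psi_a(u)=b_aL(u,D_{kl_a})$, gives $\mathbb E\max_iZ_{ik}\le2\mathfrak R_s$. Moreover,

$$(\max_iZ_{ik})_+\le\max_iZ_{ik}-Z_{1k}+(Z_{1k})_+ .$$

The variable $Z_{1k}$ has mean zero and variance at most $1/(4s)$, so $\mathbb E(Z_{1k})_+\le1/(4\sqrt s)$. Hence $\mathbb E\,\Omega(Z)\le2\mathfrak R_s+1/(4\sqrt s)$.

By (1), $U(x^*)-\mathrm{OPT}\ge0$. Markov's inequality and (3) show that the event

$$\mathcal E=\Big\{U(x^*)\le\mathrm{OPT}+4\mathfrak R_s+\tfrac1{2\sqrt s}+4\rho+8\eta\Big\}$$

has planted probability at least $1/2$. This event depends only on the triples $(\tilde j_a,l_a,b_a)$. On it, the output satisfies $\mathcal L(x)\le U(x)\le U(x^*)$.

**Change of measure.** Under the planted law, $\tilde j_a\sim\mu$ and $l_a\sim\nu$. The relative entropy of one planted triple with respect to the algorithm's law is therefore at most

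$$I(\tilde j_a;l_a)+\ln2\le I(\rho)+\ln2,$$

by data processing. Let $\pi$ be the probability of $\mathcal E$ under the algorithm's law. Data processing for the indicator of $\mathcal E$ gives

$$s(I(\rho)+\ln2)\ge\tfrac12\ln(1/\pi)-\ln2 .$$

Rearranging proves the lemma. ∎

*Proof of Lemma 4.7.* Translate so that $\phi_1=0$. Then $u_i:=\|\phi_i\|^2\le1$, and

$$C^0_{ij}=u_i+u_j-2\langle\phi_i,\phi_j\rangle .\tag{4}$$

In $\mathbb E\max_i\sum_a\sigma_aC^0_{ij_a}$, these three terms contribute at most $\sqrt s/2$, $0$ and $2\sqrt s$. This bounds $\mathfrak R_s$.

Let $\mathsf C$ be the operator on $L^2(\mu)$ with kernel $C^0$. By (4), its nuclear norm is at most $1+1+2=4$. For $j\sim\mu$, the profile $c_j=(C^0_{ij})_i\in L^2(\mu)$ has second-moment operator $\mathsf C^2$. Its covariance eigenvalues $\lambda_r$ therefore satisfy $\sum_r\sqrt{\lambda_r}\le4$.

Let $Y=c_j+\tau g$, where $g$ is an independent standard Gaussian in $L^2(\mu)$. Let $\tilde j$ be a conditionally independent copy of $j$ given $Y$. Gaussians maximize entropy at fixed covariance, and $\ln(1+v^2)\le v$ for $v\ge0$. Thus

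$$I(j;\tilde j)\le I(j;Y)\le\frac12\sum_r\ln(1+\lambda_r/\tau^2)\le\frac2\tau .$$

The conditional mean of $c_j$ is at least as accurate as the best affine estimator, so

$$\mathbb E\|c_j-c_{\tilde j}\|_{L^2(\mu)}^2=2\,\mathbb E\|c_j-\mathbb E[c_j\mid Y]\|_{L^2(\mu)}^2\le2\sum_r\frac{\lambda_r\tau^2}{\lambda_r+\tau^2}\le\tau\sum_r\sqrt{\lambda_r}\le4\tau .$$

Take $\tau=\rho^2/4$ and apply Cauchy–Schwarz. ∎

*Proof of Proposition 4.3.* With the notation of (4), put $f_i=(1,u_i,\sqrt2\phi_i)$. Then $\|f_i\|^2\le4$ and $C_{ij}=\langle f_i,Jf_j\rangle$, where $J$ swaps the first two coordinates and negates the others. Let $X_i=1\oplus f_i\oplus f_i^{\otimes2}$, so that $\|X_i\|^2\le21$. Define $Y_k$ from $D$ in the same way.

Put $z(P)=\sum_{i,k}P_{ik}X_iY_k^\top$. Expanding the squared loss gives $\mathcal L=\langle z(P),\mathsf Bz(Q)\rangle$, where $\mathsf B$ is block diagonal with operator norm at most 2. Therefore

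$$\mathcal L(x)+\|z(P)-\xi\|^2+\|z(Q)-\xi'\|^2\tag{5}$$

is a convex majorant of $\mathcal L$. Its minimizer is $\delta$-optimal if $\xi,\xi'$ are within $\sqrt{\delta/2}$ of $z(P^*),z(Q^*)$. It remains to construct a net of that radius.

Use eigenbases of $\sum_i\mu_iX_iX_i^\top$ and $\sum_k\nu_kY_kY_k^\top$, with decreasing eigenvalues $\lambda_a$ and $\lambda'_b$. For a unit vector $v$ supported on indices $a\ge h$, Cauchy–Schwarz gives $(v^\top z(P)e_b)^2\le\lambda_h\lambda'_b$. Maximizing over $v$ and summing over $b$ yields

$$\sum_{a\ge h}\sum_bz(P)_{ab}^2\le21\lambda_h\le441/h .$$

By symmetry, the entries with $\max(a,b)\ge h$ have squared norm at most $882/h$. The same holds for $z(Q)$.

Let $H$ be the least integer with $882\cdot2^{-H}\le\delta/4$, and discard entries with $\max(a,b)\ge2^H$. For $0\le t<H$, the block $2^t\le\max(a,b)<2^{t+1}$ has dimension at most $4^{t+1}$ and squared radius at most $882\cdot2^{-t}$. A cubic grid covers it with squared error $882\cdot2^{t-2H}$ using $2^{O(4^t(H-t))}$ points.

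The product net has squared error at most $\delta/2$ and size $2^{O(4^H)}=2^{O(1/\delta^2)}$. Minimize (5) for every pair of net points, and start from the best output. Steps (1) and (2) of Section 4.3 apply to any feasible start. ∎

*Proof of Lemma 5.1.* Fix $\varphi$ moving $u\ge1$ labels. Between $uM/2$ and $uM$ left-right pairs contain a moved label. At most $u/2$ of them are mapped to themselves, by a swap. So there are at least $uM/4$ arcs $e\to\varphi(e)\ne e$ starting at left-right pairs.

Every out-degree is at most one. Deleting one arc from each cycle leaves a forest with at least $uM/8$ arcs. Reveal tags from the roots outwards. Given the earlier tags, each arc changes type with probability at least $1/2$.

By comparison with a binomial variable and Hoeffding's inequality, fewer than $uM/32$ arcs change type with probability at most $e^{-uM/64}$. At most $(2M)^{2u}$ maps move $u$ labels, and $\sum_{u\ge1}(4M^2e^{-M/64})^u=o(1)$. ∎

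*Proof of Lemma 5.2.* Expectations are over two independent matches drawn from a coupling $T$.

**Linearization.** The marginals are fixed, so

$$\mathbb E|C-D|=\bar D-\bar C+2\,\mathbb E(C-D)_+ .$$

Define a cost $F$ on pairs of matches:

- $F=0$ if the source points are on the same side;
- $F=(S-S')_+$ if both the source pair and the target pair are on opposite sides;
- $F=396$ otherwise.

The distance table and Taylor expansion give $(C-D)_+\ge\kappa'F-O(1/M)$ uniformly, for large $M$. For a label-preserving bijection, they give $(C-D)_+=\kappa'F+O(1/M)$. It suffices to show that $\min_T\mathbb EF=V/(2M^2)$, and that such a bijection attains the minimum.

**Labels may be preserved.** Write $T=T_0+T_1$, where $T_0$ is the label-preserving part. Let $\omega$ be the probability that the source points are on opposite sides and at least one match comes from $T_1$.

Independently for each source label $g$, draw $\varphi(g)$ from the conditional law of the target label. Averaging Lemma 5.1 over $\varphi$ shows that the source and target types differ with probability at least $\omega/32$.

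These types have the same distribution on $\{0,1,2\}$, and hence the same mean. An increase in type is therefore at most twice as likely as a decrease. So the type decreases with probability at least $\omega/96$. Every decrease involves $T_1$ and has $F\ge396$. Pairs involving $T_1$ thus contribute at least $4\omega$ to $\mathbb EF$.

Within each label, $T_0$ leaves equal source and target mass unmatched. Replace $T_1$ by a label-preserving coupling of these remainders. Between label-preserving matches we have $F\le4$. The replacement has the same source marginal as $T_1$, so pairs involving it contribute at most $4\omega$. The cost does not increase.

**Decoding.** Now let $T$ preserve labels. Independently for each label $g$, draw a match $(g,a)\mapsto(g,a')$. Assign $\xi_x=a_xa'_x$ to each variable $x$ of $g$. Both $a_x$ and $a'_x$ are uniform signs, so $\xi_x$ is independent of $a_x$.

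For a pair of labels carrying the constraint $(x=\sigma)\wedge(y=\sigma')$,

$$S-S'=(1-\sigma\xi_x)a_x+(1-\sigma'\xi_y)b_y .$$

Given $\xi_x,\xi_y$, the expected positive part is 0 if both literals hold. It is $\mathbb E(2a_x)_+=1$ if one fails, and $\mathbb E(2a_x+2b_y)_+=1$ if both fail. Label pairs with no constraint cost zero.

Each unordered left-right label pair has probability $1/(2M^2)$. Thus $2M^2\,\mathbb EF$ is the expected number of constraints violated by $\xi$, which is at least $V$. Multiplying the signs in each label by an optimal assignment gives a bijection attaining $V$. ∎

*Proof of Lemma 5.3.* For the upper bound, couple the cores optimally and match outliers to outliers. Let $P$ and $Q$ retain the whole core coupling, together with outlier mass $1-\epsilon_1-\lambda$ and $1-\epsilon_2-\lambda$, respectively. One of these masses is zero. Every core-outlier interaction costs $2/3$, which gives the stated value.

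For the lower bound, let $W=(2/3-A)_+$ entrywise. Since $0\le P,Q\le T$,

$$\mathcal L\ge\tfrac23(1-\epsilon_1)(1-\epsilon_2)-\langle T,WT\rangle .$$

If both source points are in the core, then $W=2/3-A$. Otherwise $W=0$, unless they are the same outlier, which has probability at most $1/n_0$. Writing $T_c$ for the core rows of $T$, we get

$$\langle T,WT\rangle\le\tfrac23\lambda^2-\langle T_c,AT_c\rangle+1/n_0 .$$

Redirect the mass that $T_c$ sends to target outliers onto the target core mass that $T_c$ leaves unused. The result is a coupling of the cores. Core distances are at most $1/6$, so each affected interaction now costs at most $1/6$. Before the change it cost at least $1/3-1/6$, unless both target points were the same outlier. That exception has mass at most $1/n_0$. Hence $\langle T_c,AT_c\rangle\ge\lambda^2\mathrm{GW}-1/n_0$, which completes the proof. ∎
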